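# Horizon-Free Guarantees for Adaptive Multi-Robot Mapping of Log-Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot team that maps a field with hotspots should let its measurements steer its paths. Low, Dolan, and Khosla formalized this task as the *Multi-robot Adaptive Sampling Problem* (MASP). For the log-Gaussian process, they approximated it by a finite problem, aMASP, which splits the range of each measurement into $\nu$ intervals. Their guarantee does not say how far the resulting policy is from optimal. This paper determines that loss in the worst case. We assume a finite domain, a known mean and covariance, one measurement per stage, and log-measurements of variance at most $\sigma^2$. With an explicit partition and execution rule, the aMASP policy loses a fraction $O(\min\{1,(\sigma+\sigma^4)/\nu^2\})$ of the optimal expected reduction in mean-squared error. The bound is independent of the horizon, the number of robots, and the size of the map. Two-stage instances attain it up to an absolute constant, however the partitions are chosen. We also show that the largest relative advantage of adaptive over non-adaptive exploration in this model is $\Theta(c+c^2)$, where $c=(e^{\sigma^2}-1)^{1/2}$ bounds the field's coefficient of variation.

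## Categories and Subject Descriptors

G.3 [**Probability and Statistics**]: stochastic processes; I.2.8 [**Problem Solving, Control Methods, and Search**]: dynamic programming; I.2.9 [**Robotics**]

## General Terms

Algorithms, Performance, Theory

## Keywords

adaptive sampling, log-Gaussian process, non-myopic path planning, convex order, quantization, adaptivity gap

## 1. INTRODUCTION

In fields such as plankton density or mineral concentration, much of the mapping error comes from a few hotspots. The log-Gaussian process ($\ell$GP) captures this effect: the uncertainty at a location grows with its predicted value, so the best place to sample next depends on what has been measured. Low, Dolan, and Khosla [13] cast the planning task as a dynamic program, MASP. Since measurements are continuous, they replaced each expectation by a $\nu$-interval generalized Jensen bound [3] to obtain aMASP. Their policy guarantee [13, Theorem 3.5] is
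$$\underline U_0^\nu\le Q(\pi^{\nu*})\le U_0,$$
where $\underline U_0^\nu$ and $U_0$ are the optimal values of aMASP and MASP, and $Q(\pi^{\nu*})$ is the true value of the aMASP policy.

This leaves a basic design question open: how many intervals are needed? Suppose that the log-measurements have variance at most $\sigma^2$. For the partition and execution rule of Section 3, our main result (Theorem 3.6) is
$$e^{-\epsilon}U_0\le\underline U_0^\nu\le Q(\pi^{\nu*})\le U_0,\qquad \epsilon=\frac{(\sigma+2\sigma^2)(22+16\sigma)^2}{\nu^2}.$$
Section 5 shows that the resulting relative loss has the correct worst-case order in both $\nu$ and $\sigma$. The results compare with earlier work as follows.

**A Priori vs. A Posteriori Guarantees** Later work on MASP and its entropy-based variant [12, 14] brackets the optimal value between lower and upper approximate problems. The error is then known once those problems have been solved. Our bound determines a sufficient $\nu$ before planning starts.

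**Relative vs. Additive Loss** The closest a priori result is due to Ling, Low, and Jaillet [11], who bound the additive loss of Gaussian process planning with Lipschitz rewards. The mean-squared-error reward of an $\ell$GP grows exponentially in the log-measurements, so it lies outside that class. We treat it without truncation. Our bound is also relative, so it remains informative when the robots can remove only a small part of the uncertainty of a wide area.

**Horizon-Free vs. Stagewise Analysis** Sparse sampling [7] and related Gaussian process planners [8, 11] add up errors over stages. The number of samples they prescribe per measurement therefore grows with the horizon. Sharing samples between branches gives polynomial total cost under bounded rewards and density-overlap conditions [10], neither of which is assumed here. We show that the worst-case relative loss of aMASP over all horizons is within a constant factor of that for two stages.

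**Second- vs. First-Order Convergence** The discretization bounds in [11], and those for observations in partially observed control [6], are linear in the interval width. Javeed and Milz [4, Lemma 3.1] obtain a coupling bound that is uniform in the number of time steps for controlled diffusions with Lipschitz data. It is linear in a Wasserstein distance, so it yields at best order $1/\nu$ for $\nu$ points. Lemaire, Montes, and Pagès [9] obtain order $1/\nu^2$ for a single expectation of a suitable Lipschitz convex function. We obtain order $1/\nu^2$ for the whole dynamic program, uniformly in the horizon.

**Quantitative vs. Qualitative Advantage of Adaptivity** Theorem 2.1 of [13] orders strategies by their adaptivity without measuring the gain. We determine the largest possible gain, up to constants, in terms of the coefficient of variation alone (Theorems 2.2 and 5.4).

## 2. MULTI-ROBOT ADAPTIVE SAMPLING PROBLEM (MASP)

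### 2.1 Terminology and Notation

Let $\mathcal X$ be a finite set of locations and $Y_x=\exp\{Z_x\}$ the measurement at $x$. Given the prior data $d_0$, the vector $(Z_x)_{x\in\mathcal X}$ is Gaussian with a known mean and a known, possibly singular, covariance. The symbols $\mu_{\cdot|d}$ and $\sigma^2_{\cdot|d}$ denote mean and variance given data $d$. Throughout, $\sigma>0$ satisfies
$$\sigma^2_{Z_x|d_0}\le\sigma^2\quad\text{for all }x\in\mathcal X. \tag{1}$$
The coefficient of variation of each $Y_x$ is then at most $c=(e^{\sigma^2}-1)^{1/2}$. We write $\xi$ for a standard normal variable and $\phi$ for its density.

We use the strictly adaptive problem of [13, Section 3]. At each stage $i=0,\ldots,n-1$, the team chooses an action $\mathbf a_i$ from a finite, non-empty set determined by its earlier actions. The action sends one robot to a location $x'$, whose measurement extends the data $d_i$ to $d_{i+1}$. This description covers any number of robots, motion graph, and motion budgets.

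Define the *innovation* $\xi_i$ and the *gains* $g_{i,x}$ by
$$\xi_i=\frac{Z_{x'}-\mu_{Z_{x'}|d_i}}{\sigma_{Z_{x'}|d_i}},\qquad g_{i,x}=\frac{\operatorname{cov}[Z_x,Z_{x'}\mid d_i]}{\sigma_{Z_{x'}|d_i}}.$$
If the denominator vanishes, we set $g_{i,x}=0$ and let the team draw an independent standard normal $\xi_i$.

Under any policy, the innovations are independent standard normals. We may therefore regard a policy $\pi$ as choosing $\mathbf a_i$ from the history $\mathcal F_i$ generated by $\xi_0,\ldots,\xi_{i-1}$. The gains depend only on $\mathbf a_0,\ldots,\mathbf a_i$. Stage $i$ adds $g_{i,x}\xi_i$ to the mean of $Z_x$ and subtracts $g_{i,x}^2$ from its variance. Hence
$$A_{i,x}\stackrel{\rm def}=\sum_{j<i}g_{j,x}^2\le\sigma^2. \tag{2}$$

### 2.2 Problem Formulation

The reward of a stage is the expected reduction in the mapping uncertainty $\sum_x\sigma^2_{Y_x|d_i}$. It equals $\sum_x\operatorname{var}[\mu_{Y_x|d_{i+1}}\mid d_i]$.

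Define the *weights* $w_{i,x}=\mu^2_{Y_x|d_i}$. Since $\mu_{Y_x|d}=\exp\{\mu_{Z_x|d}+\sigma^2_{Z_x|d}/2\}$, we have
$$\mu_{Y_x|d_{i+1}}=\mu_{Y_x|d_i}\exp\{g_{i,x}\xi_i-g_{i,x}^2/2\}.$$
Consider an action $\mathbf a$ with gains $g_x$, taken after the action sequence $s$ at weights $w$. Its reward, and the new weights when the innovation equals $t$, are
$$R(s,\mathbf a,w)=\sum_x w_x(e^{g_x^2}-1),\qquad w_x^{\mathbf a,t}=w_xe^{2g_xt-g_x^2}. \tag{3}$$
MASP is the dynamic program
$$U_i(s,w)=\max_{\mathbf a}\Big\{R(s,\mathbf a,w)+\mathbb E\big[U_{i+1}(s\mathbf a,w^{\mathbf a,\xi})\big]\Big\},\qquad U_n=0. \tag{4}$$

We omit the arguments of value functions at the initial state. If $Q(\pi)$ is the expected total reward of $\pi$, then $U_0=\max_\pi Q(\pi)$. Let $\pi^*$ attain this maximum, and let $U_0^{\rm na}$ be the best value of a non-adaptive policy, that is, of a fixed action sequence. Ratios of values are taken only for instances with $U_0>0$.

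### 2.3 Alternative Formulation

The rewards in (3) are unbounded. A standard Gaussian change of measure turns them into bounded quantities, one location at a time. Fix a policy and a location $x$, suppress the subscript $x$, and put
$$L_i=\exp\Big\{2\sum_{j<i}g_j\xi_j-2A_i\Big\},\qquad r_i=e^{A_{i+1}}-e^{A_i},\qquad F=\sum_{i<n}r_i=e^{A_n}-1.$$
Each $r_i$ is non-negative and $\mathcal F_i$-measurable. By (2),
$$A_n\le F\le c^2. \tag{5}$$

**LEMMA 2.1.** *The formula $d\mathbb P_x=L_n\,d\mathbb P$ defines a probability measure under which $\xi_i-2g_i$ is standard normal given $\mathcal F_i$. Location $x$ contributes $w_{0,x}L_ir_i$ to the reward of stage $i$, and*
$$Q(\pi)=\sum_x w_{0,x}\,\mathbb E_x[F_x]. \tag{6}$$

*Proof.* The identity $e^{2gt-2g^2}\phi(t)=\phi(t-2g)$ shows that $(L_i)$ is a martingale with mean one and gives the stated conditional law. By (3), $w_{i,x}=w_{0,x}L_ie^{A_i}$, so the contribution of $x$ is $w_{0,x}L_ir_i$. Summing $\mathbb E[L_ir_i]=\mathbb E_x[r_i]$ gives (6). ∎

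### 2.4 Advantage of Adaptive Exploration

Formula (6) lets us compare an adaptive policy with a randomly drawn path of that policy. This comparison is a familiar device in stochastic probing [2].

**THEOREM 2.2.** *Under (1), $U_0\le(1+\sqrt2\,c)^2\,U_0^{\rm na}$.*

*Proof.* Run $\pi^*$ and fix $x$. Since $\sqrt{L_n}\ge1+\frac12\log L_n$,
$$\mathbb E\big[(\sqrt{L_n}-1)^2\big]=2-2\,\mathbb E\sqrt{L_n}\le-\mathbb E[\log L_n]=2\,\mathbb E[A_n]\le2\,\mathbb E[F].$$
The triangle inequality in $L^2$ and (5) give
$$\sqrt{\mathbb E_x[F]}=\big\|\sqrt{FL_n}\big\|_2\le\big\|\sqrt F\big\|_2+c\,\big\|\sqrt{L_n}-1\big\|_2\le(1+\sqrt2\,c)\sqrt{\mathbb E[F]}.$$
By (6), $U_0\le(1+\sqrt2\,c)^2\,\mathbb E[\sum_xw_{0,x}F_x]$. The sum inside this expectation depends only on the realized action sequence. By (6) again, it is the value of following that sequence non-adaptively, so it is at most $U_0^{\rm na}$. ∎

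Thus, on a field of small relative variability, neither a longer mission nor a larger team can make adaptivity worth more than a small fraction of the reward.

## 3. VALUE-FUNCTION APPROXIMATIONS

Rounding an innovation within an interval of width $h$ moves it by order $h$, so a direct comparison of aMASP with MASP gives a first-order error. We instead pass through a problem whose innovations are *shrunk* by a relative amount of order $h^2$ outside the tails. Section 3.2 shows that rounding does no more harm than shrinking. Section 3.3 uses (2) to bound the harm of shrinking over all stages at once.

### 3.1 Approximate MASP

Partition $\mathbb R$ into at most $\nu$ intervals $I_j$ of positive length, and let $p_j=\mathbb P(\xi\in I_j)$ and $m_j=\mathbb E[\xi\mid\xi\in I_j]$. Write $\hat\xi=m_j$ when $\xi\in I_j$. In standardized units, the aMASP of [13] is
$$\underline U_i^\nu(s,w)=\max_{\mathbf a}\Big\{R(s,\mathbf a,w)+\sum_jp_j\,\underline U^\nu_{i+1}(s\mathbf a,w^{\mathbf a,m_j})\Big\},\qquad\underline U_n^\nu=0. \tag{7}$$
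This recursion runs over a finite tree. We allow the partition to vary with the node and the action.

A *plan* $\pi$ assigns an action to each node. Let $\underline Q(\pi)$ be its expected reward in the tree, and let $\pi^{\nu*}$ be an optimal plan, so that $\underline Q(\pi^{\nu*})=\underline U_0^\nu$.

To *execute* a plan, the team computes each innovation from its actual data and moves to the child whose interval contains that innovation. No replanning is needed. This differs from the rule in [13], which moves to the child with the nearest hypothetical measurement. We therefore prove the corresponding version of their Theorem 3.5.

**LEMMA 3.1.** *Every plan satisfies $\underline Q(\pi)\le Q(\pi)$. The inequality also holds for the contribution of each location separately.*

*Proof.* A given leaf of the plan is reached exactly when each $\xi_i$ lies in a prescribed interval. This event has the probability that the tree assigns to the leaf. Given the event, all gains are fixed, and the mean of $\xi_i$ is the point $m_j$ of its interval. By (3), each location's reward is a non-negative combination of exponentials of linear functions of the innovations. Apply Jensen's inequality and sum over the leaves. ∎

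We now specify the partitions. For $h>0$, let
$$B=3+4\sigma,\qquad\delta=\min\{1,h^2/4\},\qquad b=\begin{cases}B\max\{1,(5\delta)^{-1/4}\}&\text{if }h<2,\\0&\text{if }h\ge2.\end{cases}$$
A partition is *$h$-fine* if, for every $t$ with $|t|<b$, the interval containing $t$ has length at most $h\max\{1,(t/B)^2\}$. For $h\ge2$, every partition is $h$-fine.

**LEMMA 3.2.** *For every $\nu\ge1$ and $h=(22+16\sigma)/\nu$, there is an $h$-fine partition with at most $\nu$ intervals.*

*Proof.* We may assume $h<2$. Cut $[0,B]$ into $\lceil B/h\rceil$ equal intervals. Starting from $t_0=B$, add the breakpoint $t_{j+1}=t_j+h(t_j/B)^2$ as long as $t_j<b$. Finish with an unbounded interval and reflect about $0$.

If any step is taken, then $b>B$, and each step is shorter than $h(b/B)^2=2/\sqrt5<1$. Therefore
$$\frac B{t_j}-\frac B{t_{j+1}}=\frac{h\,t_j}{B\,t_{j+1}}\ge\frac h{B+1}.$$
The left-hand sides sum to less than $1$, so there are fewer than $(B+1)/h$ steps. The partition is $h$-fine by construction. It has at most $(4B+2)/h+4\le(4B+10)/h=\nu$ intervals. ∎

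### 3.2 Comparison with Shrunken Innovations

Let $\psi$ be the continuous odd function with
$$\psi'(t)=\begin{cases}\delta&\text{if }|t|<B,\\ \min\{1,5\delta(t/B)^4\}&\text{if }|t|>B,\end{cases} \tag{8}$$
and define the *shrinkage map* $T(t)=t-\psi(t)$. This map is odd, non-decreasing, and constant on $[b,\infty)$, and it satisfies $|T|\le b$.

Since $\psi$ is convex on $[0,\infty)$, the even function $\kappa(t)=\psi(t)/t$, with $\kappa(0)=\delta$, is non-decreasing in $|t|$. Integrating (8) gives
$$\kappa(t)=\delta\max\{1,(t/B)^4\}\qquad\text{for }|t|<b. \tag{9}$$

The next lemma says that $T(\xi)$ precedes $\hat\xi$ in the convex order. The first step of its proof is the classical integrated-quantile criterion for this order [15].

**LEMMA 3.3.** *If the partition is $h$-fine, then $\mathbb E[f(T(\xi))]\le\mathbb E[f(\hat\xi)]$ for every convex $f:\mathbb R\to\mathbb R$.*

*Proof.* If $h\ge2$, then $T=0$ and the claim is Jensen's inequality. Let $h<2$ and put
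$$H(t)=\mathbb E\big[(\hat\xi-T(\xi))\mathbf 1\{\xi>t\}\big].$$
It suffices to show that $H\ge0$. Indeed, convexity gives
$$f(\hat\xi)-f(T(\xi))\ge f'_+(T(\xi))\,(\hat\xi-T(\xi)).$$
The function $f'_+\circ T$ is bounded and non-decreasing. Almost everywhere, it is a constant plus a non-negative mixture of indicators of half-lines $(t,\infty)$. The constant contributes nothing to the expectation because $\hat\xi$ and $T(\xi)$ have mean zero, and each indicator contributes $H(t)$.

Fix $t$, and let $I$ be the interval containing it. If $I\subseteq[b,\infty)$, then $\hat\xi\ge b\ge T(\xi)$ on $\{\xi>t\}$, so $H(t)\ge0$. If $I\subseteq(-\infty,-b]$, then $\hat\xi\le T(\xi)$ on $\{\xi\le t\}$, and $H(t)\ge0$ follows from the zero means.

Otherwise, $I$ contains a point $t'$ with $|t'|<b$ and $|t'|\le|t|$. By fineness and (9), its length $\ell$ satisfies $\ell^2/4\le\kappa(t')\le\kappa(t)$. As $\psi$ is odd,
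$$\mathbb E[\psi(\xi)\mathbf 1\{\xi>t\}]=\int_{|t|}^\infty\kappa(v)\,v\,\phi(v)\,dv\ge\kappa(t)\phi(t)\ge\frac{\ell^2}4\phi(t). \tag{10}$$
Now let $G=\mathbb E[(\xi-\hat\xi)\mathbf 1\{\xi>t\}]$ and $p=\mathbb P(\xi\in I)$. Intervals other than $I$ contribute zero to $G$. Hence, with $u$ and $v$ ranging over $I$,
$$G=\frac1p\iint_{v>t}(v-u)\phi(u)\phi(v)\,du\,dv=\frac1p\iint_{u<t<v}(v-u)\phi(u)\phi(v)\,du\,dv,$$
because the region $u,v>t$ cancels by antisymmetry.

Substitute $y=u+v-t\in I$ and $z=v-u\in[0,\ell]$, so that $du\,dv=\frac12\,dy\,dz$. Since $u^2+v^2-t^2-y^2=2(t-u)(v-t)\ge0$, we have $\phi(u)\phi(v)\le\phi(t)\phi(y)$. Therefore
$$G\le\frac{\phi(t)}{2p}\int_I\phi(y)\,dy\int_0^\ell z\,dz=\frac{\ell^2}4\phi(t).$$
Finally, $H(t)$ is the left-hand side of (10) minus $G$, so $H(t)\ge0$. ∎

Define the *shrunken problem* by
$$U_i^T(s,w)=\max_{\mathbf a}\Big\{R(s,\mathbf a,w)+\mathbb E\big[U^T_{i+1}(s\mathbf a,w^{\mathbf a,T(\xi)})\big]\Big\},\qquad U_n^T=0. \tag{11}$$
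Convex order can be carried through such recursions by backward induction, a standard technique (see, e.g., [5]).

**LEMMA 3.4.** *If all partitions are $h$-fine, then $U_0^T\le\underline U_0^\nu$.*

*Proof.* The reward and the update in (3) are linear in $w$. By induction, $U_i^T(s,\cdot)$ is convex and non-decreasing in every coordinate. Each coordinate of $w^{\mathbf a,t}$ is convex in $t$, so $f(t)=U^T_{i+1}(s\mathbf a,w^{\mathbf a,t})$ is convex.

Suppose that $\underline U^\nu_{i+1}\ge U^T_{i+1}$ at all nodes of stage $i+1$, as is true when $i+1=n$. At any node of stage $i$, Lemma 3.3 gives
$$\sum_jp_j\,\underline U^\nu_{i+1}(s\mathbf a,w^{\mathbf a,m_j})\ge\mathbb E[f(\hat\xi)]\ge\mathbb E[f(T(\xi))].$$
Adding the reward and maximizing over $\mathbf a$ completes the induction. ∎

### 3.3 Guarantee on Policy Quality

It remains to compare (11) with (4). We use the Gaussian Poincaré inequality [1], which states that $\operatorname{var}[f(\xi)]\le\mathbb E[f'(\xi)^2]$ for Lipschitz $f$.

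**LEMMA 3.5.** *Under (1), $U_0^T\ge e^{-\epsilon_0}U_0$, where $\epsilon_0=4\delta(\sigma+2\sigma^2)$.*

*Proof.* In the shrunken problem, take the actions that $\pi^*$ prescribes for the unshrunken innovations. The weight of $x$ at stage $i$ is then $w_{i,x}e^{-S_{i,x}}$, where
$$S_{i,x}=2\sum_{j<i}g_{j,x}\psi(\xi_j).$$
These actions are admissible in (11), and $\xi_i$ is independent of $\mathcal F_i$. Their expected total reward is therefore at most $U_0^T$. By Lemma 2.1,
$$U_0^T\ge\sum_xw_{0,x}\,\mathbb E_x\Big[\sum_ir_{i,x}e^{-S_{i,x}}\Big].$$
Fix $x$ and suppress it. In view of (6) and the inequality $e^{-S}\ge e^{-\epsilon_0}(1+\epsilon_0-S)$, it suffices to prove
$$\mathbb E_x\Big[\sum_ir_iS_i\Big]\le\epsilon_0\,\mathbb E_x[F]. \tag{12}$$

Write $\psi(t)=\delta t+\chi(t)$ and $\eta(\theta)=\mathbb E[\chi(\theta+\xi)]$. Then
$$S_i=4\delta A_i+2\delta M_i+D_i+M_i', \tag{13}$$
where
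$$M_i=\sum_{j<i}g_j(\xi_j-2g_j),\qquad D_i=2\sum_{j<i}g_j\eta(2g_j),\qquad M'_i=2\sum_{j<i}g_j\{\chi(\xi_j)-\eta(2g_j)\}.$$
By Lemma 2.1, $M$ and $M'$ are martingales under $\mathbb P_x$. Since $r_i$ is bounded and $\mathcal F_i$-measurable,
$$\mathbb E_x\Big[\sum_ir_iM_i\Big]=\mathbb E_x[FM_n],\qquad\mathbb E_x\Big[\sum_ir_iM'_i\Big]=\mathbb E_x[FM'_n].$$

*Linear terms.* By (2), $\sum_ir_iA_i\le\sigma^2F$. To treat $M$, we use the argument behind the Donsker–Varadhan inequality. Write $A=A_n$ and, for $\lambda>0$, let $X=\lambda M_n-\lambda^2A/2$. Then $\mathbb E_x[e^X]=1$ and $e^X\ge e^A(1+X-A)$. Taking expectations and using $\mathbb E_x[M_n]=0$ gives
$$\lambda\,\mathbb E_x[FM_n]\le(1+\lambda^2/2)\,\mathbb E_x[Ae^A]-\mathbb E_x[F].$$
By (2) and (5), $Ae^A=AF+A\le(1+\sigma^2)F$. The right-hand side is thus at most $\{\sigma^2+\lambda^2(1+\sigma^2)/2\}\,\mathbb E_x[F]$. Choosing $\lambda^2=2\sigma^2/(1+\sigma^2)$ yields
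$$\mathbb E_x[FM_n]\le\sigma\sqrt{2(1+\sigma^2)}\;\mathbb E_x[F]\le\sqrt2\,(\sigma+\sigma^2)\,\mathbb E_x[F]. \tag{14}$$

*Tail terms.* By (8), $0\le\chi'(t)\le5\delta(t/B)^4\,\mathbf 1\{|t|>B\}$ almost everywhere. Let $|\theta|\le2\sigma$ and $\beta=B-2\sigma=3+2\sigma$. If $|\theta+\xi|>B$, then $|\xi|>\beta$ and $|\theta+\xi|/B\le e^{(|\xi|-\beta)/B}$. Using $\phi(\beta+y)=e^{-\beta^2/2-\beta y}\phi(y)$ and $8/B<\beta$, we obtain
$$\mathbb E[\chi'(\theta+\xi)^2]\le50\delta^2\int_0^\infty e^{8y/B}\phi(\beta+y)\,dy\le\gamma^2,\qquad\gamma\stackrel{\rm def}=5\delta e^{-\beta^2/4}.$$

Consequently $|\eta'(\theta)|\le\gamma$ for $|\theta|\le2\sigma$. Also $\eta(0)=0$ because $\chi$ is odd. As $|g_j|\le\sigma$, it follows that $D_i\le4\gamma A_i\le4\gamma\sigma^2$.

The Poincaré inequality bounds the conditional variance of the $j$th increment of $M'$ by $4\gamma^2g_j^2$. Hence $\mathbb E_x[(M_n')^2]\le4\gamma^2\,\mathbb E_x[F]$ by (5). Since $F^2\le c^2F$, the Cauchy–Schwarz inequality gives $\mathbb E_x[FM'_n]\le2c\gamma\,\mathbb E_x[F]$.

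The two tail terms together contribute at most $\gamma(4\sigma^2+2c)\,\mathbb E_x[F]$. From $c\le\sigma e^{\sigma^2/2}$ and $\gamma=5\delta e^{-9/4-3\sigma-\sigma^2}$,
$$\gamma(4\sigma^2+2c)\le10e^{-9/4}\,\delta\sigma(1+2\sigma)e^{-3\sigma}\le1.1\,\delta\sigma. \tag{15}$$

By (13)–(15), the left-hand side of (12) is at most
$$\delta\big\{4\sigma^2+2\sqrt2\,(\sigma+\sigma^2)+1.1\,\sigma\big\}\,\mathbb E_x[F]\le\epsilon_0\,\mathbb E_x[F].\qquad∎$$

The lemmas combine into the main result.

**THEOREM 3.6.** *Consider MASP for an $\ell$GP satisfying (1). If all partitions are $h$-fine and $\pi^{\nu*}$ is executed as in Section 3.1, then*
$$e^{-\epsilon}\,U_0\le\underline U_0^\nu\le Q(\pi^{\nu*})\le U_0,\qquad\epsilon=(\sigma+2\sigma^2)h^2.$$
*In particular, for every $\nu\ge1$, using the partition of Lemma 3.2 at all nodes gives*
$$\epsilon=\frac{(\sigma+2\sigma^2)(22+16\sigma)^2}{\nu^2}.$$

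*Proof.* The first inequality follows from Lemmas 3.4 and 3.5, since $4\delta\le h^2$. The second is Lemma 3.1. The third holds because $U_0$ is optimal. ∎

One partition, chosen from $\sigma$ and the desired accuracy, thus serves every horizon, team, and map. The expected final mapping uncertainty of a policy is $\sum_x\sigma^2_{Y_x|d_0}-Q(\pi)$, so that of $\pi^{\nu*}$ exceeds the minimum by at most $\epsilon U_0$.

## 4. REAL-TIME DYNAMIC PROGRAMMING

By Theorem 3.6, a relative loss of at most $\epsilon$ needs only $\nu=O\big(1+\sqrt{(\sigma+\sigma^4)/\epsilon}\,\big)$ intervals. With $\alpha$ actions per stage, the tree can still have $(\alpha\nu)^n$ leaves, so anytime search remains useful.

The URTDP algorithm of [13] maintains lower and upper bounds on $\underline U_0^\nu$. Since $\underline U_0^\nu$ itself underestimates $U_0$, closing the gap between these bounds does not by itself certify near-optimality for MASP. Theorem 3.6 supplies the certificate.

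**COROLLARY 4.1.** *Under the assumptions of Theorem 3.6, suppose that a search of the aMASP tree has produced a plan $\pi$ with $\underline Q(\pi)\ge l$ and a number $u\ge\underline U_0^\nu$. Then*
$$l\le Q(\pi)\le U_0\le e^{\epsilon}u.$$

*Proof.* Apply Lemma 3.1 on the left and Theorem 3.6 on the right. ∎

The search can therefore stop as soon as $e^{-\epsilon}l/u$ reaches the required fraction of the optimum.

## 5. WORST-CASE FIELDS AND DISCUSSION

This section shows that Theorems 2.2 and 3.6 have the right order. Each construction uses one robot, some *hotspots* that it cannot visit, and some *probes* that it can.

A probe for a standard normal variable $\omega$ is a location with log-measurement $-\Lambda+\sigma\omega$. The gains do not depend on $\Lambda$. By (5), (6), and Lemma 3.1, a probe $x$ contributes at most $c^2w_{0,x}$ to any true or approximate value. This tends to $0$ as $\Lambda\to\infty$, uniformly over policies and partitions. We omit these contributions below. The stated constants leave slack, so the conclusions hold for a sufficiently large finite $\Lambda$.

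### 5.1 Dependence on the Number of Intervals

A *$\nu$-branch policy* is a tree in which every node prescribes an action and has at most $\nu$ children. The child may be selected by any measurable function of the history. Every aMASP plan is such a policy, under either execution rule. The $1$-branch policies are the non-adaptive ones.

**THEOREM 5.1.** *For every $\sigma>0$ and $\nu\ge1$, there is a two-stage instance satisfying (1) on which every $\nu$-branch policy has*
$$Q(\pi)\le\Big(1-\frac{\min\{\sigma,1\}}{2000\,\nu^2}\Big)U_0.$$

*Proof.* Let $\tau=\min\{\sigma,1\}$ and $\rho=e^{\tau^2/4}-1$. Take independent standard normals $\xi,\zeta_+,\zeta_-,\zeta_0$ and two hotspots
$$Z_\pm=\mu\pm\frac\tau2\,\xi+\frac\tau{\sqrt2}\,\zeta_\pm,$$
with $\mu$ chosen so that $w_{0,\pm}=e^{\tau^2/4}/2$. Their variance is $3\tau^2/4\le\sigma^2$. The only first action samples a probe for $\xi$. It earns $\rho e^{\tau^2/4}$ and leaves the weights $e^{\pm\tau\xi}/2$.

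Cut $[-\frac12,\frac12]$ into $2\nu$ intervals of length $\Delta=1/(2\nu)$. For each midpoint $u$, there is a second action that samples a probe for
$$\sqrt{q_+}\,\zeta_++\sqrt{q_-}\,\zeta_-+\sqrt{1-q_+-q_-}\,\zeta_0,\qquad\text{where }e^{\tau^2q_\pm/2}-1=\frac\rho4(2-\tau u^2\pm2u).$$
The last expression lies in $[0,\rho]$, so $q_\pm\in[0,\frac12]$. With $v=\tanh(\tau\xi)/\tau$, formula (3) shows that this action earns
$$\frac\rho4\cosh(\tau\xi)\,\big\{2+\tau v^2-\tau(v-u)^2\big\}.$$
The optimal policy chooses the midpoint nearest to $v$.

A $\nu$-branch policy leaves at least $\nu$ midpoints unused. When $v$ is within $\Delta/4$ of an unused midpoint, the chosen midpoint is at least $3\Delta/4$ away, and the loss is at least $\rho\tau\Delta^2/8$. These events are disjoint. Each has probability at least $\phi(1)\Delta/2$, because $\xi\mapsto v$ is increasing and $1$-Lipschitz and maps $[-1,1]$ onto a superset of $[-\frac12,\frac12]$. The expected loss is therefore at least $\phi(1)\rho\tau/(128\nu^2)$.

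Finally, $U_0\le\rho e^{\tau^2/4}+\rho\,\mathbb E[\cosh(\tau\xi)]<3\rho$, and $\phi(1)/384>1/2000$. ∎

For bounded $\sigma$, no scheme that outputs a $\nu$-branch policy can thus improve on the worst-case loss of aMASP by more than a constant factor.

### 5.2 Dependence on the Variance

For large $\sigma$, aMASP can undervalue a good route enough to choose a worse one.

**THEOREM 5.2.** *Let $\sigma\ge2$, $\nu\ge1$, and $K=\lfloor\sigma/2\rfloor$. There is a two-stage instance satisfying (1) on which, for all partitions with at most $\nu$ intervals,*
$$Q(\pi^{\nu*})\le\Big(1-\frac{\min\{1,K^4/\nu^2\}}{12000}\Big)U_0.$$

*Proof.* Take independent standard normals $\xi,\zeta$ and hotspots $Z_j=\mu_j+j\xi/2+\zeta$ for $j=K,\ldots,2K-1$, with $\mu_j$ chosen so that $w_{0,j}=e^{-j^2/4}$. Their variances are at most $K^2+1\le\sigma^2$.

The first route samples a probe for $\xi$ and then a probe for $\zeta$. Its first reward is at most $K$, and its second is
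$$f(\xi)=(e-1)\sum_je^{j\xi-j^2/2}.$$
Its true value $W$ is therefore at most $eK$. In aMASP, this value is reduced by the Jensen gap $\mathbb E[f(\xi)]-\mathbb E[f(\hat\xi)]$, which we now bound from below.

Let $N=\max\{\nu,K^2\}$, and cut $[K,2K]$ into $2N$ pieces of length $\ell=K/(2N)\le1/(2K)$. On this range,
$$f''(t)\phi(t)=(e-1)\sum_jj^2\phi(t-j)\ge K^2\phi(1).$$
On each piece $J$, the density $\phi$ varies by a factor of at most $e^{2K\ell}\le e$. With $m_J=\mathbb E[\xi\mid\xi\in J]$, Taylor's theorem gives
$$\int_J\{f(t)-f(m_J)\}\phi(t)\,dt\ge\frac12\Big(\min_Jf''\Big)\Big(\min_J\phi\Big)\frac{\ell^3}{12}\ge\frac{K^2\phi(1)\ell^3}{24e}.$$
Given any partition with at most $\nu$ intervals, at least $N$ pieces contain no breakpoint in their interior. Refining the partition by the endpoints of all pieces cannot increase the Jensen gap, and every interval contributes a non-negative amount to that gap. The gap is therefore at least
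$$\Gamma=\frac{\phi(1)K^5}{192\,e\,N^2}.$$
So aMASP values the first route at no more than $W-\Gamma$. In particular, $W\ge\Gamma$.

Add a second route. It samples an independent location $y$ with $\operatorname{var}[Z_y]=1$ and with its mean chosen so that $\operatorname{var}[Y_y]=W-\Gamma/2$. It then samples an independent probe. The reward $W-\Gamma/2$ is earned at the first stage, so aMASP evaluates it exactly and prefers this route. The relative loss is
$$\frac\Gamma{2W}\ge\frac{\phi(1)}{384\,e^2}\cdot\frac{K^4}{N^2}>\frac{\min\{1,K^4/\nu^2\}}{12000}.\qquad∎$$

**COROLLARY 5.3.** *Take the supremum over instances satisfying (1) and the infimum over choices of partitions with at most $\nu$ intervals. With plans executed as in Section 3.1,*
$$\sup\,\inf\Big(1-\frac{Q(\pi^{\nu*})}{U_0}\Big)=\Theta\Big(\min\Big\{1,\frac{\sigma+\sigma^4}{\nu^2}\Big\}\Big)$$
*for all $\sigma>0$ and $\nu\ge1$, with absolute constants.*

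*Proof.* The upper bound follows from Theorem 3.6 and $1-e^{-\epsilon}\le\min\{1,\epsilon\}$. The lower bound is Theorem 5.1 for $\sigma<2$ and Theorem 5.2 for $\sigma\ge2$, where $K\ge\sigma/4$. ∎

### 5.3 Largest Advantage of Adaptivity

**THEOREM 5.4.** *Over instances satisfying (1), the supremum of $U_0/U_0^{\rm na}-1$ is $\Theta(c+c^2)$ for all $\sigma>0$, with absolute constants.*

*Proof.* The upper bound is Theorem 2.2. On any bounded range of $\sigma$, the lower bound follows from Theorem 5.1 with $\nu=1$. It therefore suffices to construct instances with $U_0/U_0^{\rm na}=\Omega(c^2)$ for large $\sigma$.

Write $\sigma^2=v_1+\cdots+v_k$, where $v_l=200+l$ for $l<k$ and $0<v_k\le200+k$. Take a tree of depth $k$ in which each node of depth $l-1$ has $N_l$ children, with $N_l=\lceil2e^{v_l+1}\rceil$ for $l<k$ and $N_k=1$. Every non-root node $y$ has an independent standard normal $\zeta_y$ and a probe for it. Every leaf $x$ also has a hotspot
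$$Z_x=\mu+\sum_{l=1}^k\sqrt{v_l}\,\zeta_{x(l)},$$
where $x(l)$ is the node of depth $l$ on the path to $x$. Choose $\mu$ so that the hotspot weights sum to $1$.

The robot starts with the root as its current node. In round $l=1,\ldots,k$, it samples the probes of the current node's children in a fixed order. It then selects one child as its new current node.

Along a fixed path, $A_{n,x}=v_1+\cdots+v_l$, where $l$ is the last round whose current node is an ancestor of $x$. A fraction $1/(N_1\cdots N_{l-1})$ of the leaves lies below the node of round $l$. Since $N_j\ge2e^{v_{j+1}}$ for $j<k$, formula (6) gives
$$U_0^{\rm na}\le\sum_{l=1}^k\frac{e^{v_1+\cdots+v_l}}{N_1\cdots N_{l-1}}\le2e^{201}.$$

Now let the robot always select the child with the largest $\zeta_y$. Fix a leaf $x$, and suppose that the current node in round $l<k$ is an ancestor of $x$. By Lemma 2.1, under $\mathbb P_x$ the values read in this round are conditionally independent normals of variance $1$. Their mean is $2\sqrt{v_l}$ for $x(l)$ and $0$ for the other children. Comparing them with the threshold $\sqrt{3v_l}$, the probability of not selecting $x(l)$ is at most
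$$e^{-(2-\sqrt3)^2v_l/2}+N_le^{-3v_l/2}\le8e^{-v_l/30}.$$
These bounds sum to at most $240e^{-20/3}<1/2$. If no such mistake occurs, then $A_{n,x}=\sigma^2$ and $F_x=c^2$. By (6), $U_0\ge c^2/2$, while $U_0^{\rm na}$ is bounded by an absolute constant. ∎

### 5.4 Discussion

The lower bounds use non-stationary fields and specially designed motion graphs. Stationary fields on a regular grid may admit smaller losses. We have not optimized the constants, and the number of intervals prescribed by Theorem 3.6 is likely to be conservative in practice. The guarantee is relative to the uncertainty that an optimal policy removes. It does not give a multiplicative bound on the uncertainty that remains.

## 6. CONCLUSIONS

For an $\ell$GP with known parameters and log-variance at most $\sigma^2$, the worst-case relative loss of aMASP, with suitable partitions and execution, is $\Theta(\min\{1,(\sigma+\sigma^4)/\nu^2\})$. It does not grow with the horizon, team, or map. The same bound turns the gap maintained by an anytime search into a certificate for the continuous problem. In the same model, the largest relative gain from adaptivity is $\Theta(c+c^2)$. For bounded $\sigma$, the loss of aMASP is of optimal worst-case order among all $\nu$-branch policies. Whether another $\nu$-branch scheme can improve on the factor $\sigma^4$ for highly variable fields remains open.
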